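\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Price of Continuity for the Dual of Splittable Bin Packing\\ with Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual of splittable bin packing with cardinality constraint, $n$ items are split among $m$ bins, each bin may hold at most $k$ parts, and the maximum bin size is to be minimized. The problem has an EPTAS. We ask how well it can be approximated if the packing must be a deterministic continuous function of the item sizes. For all $n\le km$, we show that the infimum of the achievable approximation ratios is exactly $\min\{k,\ m/(m-\lceil n/k\rceil+1)\}$. We also find a second threshold, at $k+1$. For fixed $k$, every fixed ratio above $k+1$ can be achieved with an $\ell_1$ Lipschitz constant of $O(\log^2 m)$, whereas every fixed ratio below $k+1$ forces a Lipschitz constant of $m^{\Omega(1)}$ for infinitely many pairs $(n,m)$. The lower bounds do not depend on running time.
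\end{abstract}

\section{Introduction}

Splittable bin packing with cardinality constraint models processors that share memory banks. The demand of a processor may be spread over several banks, but each bank has only $k$ \emph{ports}. In the dual problem, \dsbp{}, there are $n$ items with sizes $S=(S_1,\ldots,S_n)$ and $m$ bins, where $n\le km$. A \emph{feasible packing} gives each port to at most one item, gives each item at least one port, and divides the size of each item among its ports. We describe it by the matrix $X$, where $X_{ij}$ is the amount of item $i$ in bin $j$. For positive sizes, feasibility just means that $X\ge0$, that row $i$ sums to $S_i$, and that each column has at most $k$ positive entries. The \emph{size} of a bin is its column sum. The \emph{cost} of a packing is its maximum bin size, and $\opt(S)$ is the minimum cost.

Demands drift over time, and one would like a small change in the demands to move only a small amount of data. With indivisible items, a packing that depends continuously on the sizes can never move an item. With splittable items the situation looks much better, since an item can flow gradually from one bin to another. Without the cardinality constraint, $X_{ij}=S_i/m$ is both continuous and optimal. We ask what continuity costs when the constraint is present.

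Fix $n$, $m$ and $k$. A \emph{rule} maps every vector $S$ of positive sizes to a feasible packing $X(S)$. Thus a rule is deterministic and has no memory of earlier inputs. It has \emph{ratio} $\rho$ if the cost of $X(S)$ is always at most $\rho\cdot\opt(S)$. It is \emph{continuous} if the map $X$ is continuous, and it is \emph{$\Lambda$-Lipschitz} if
\[
\sum_{i,j}|X_{ij}(S)-X_{ij}(S')|\le\Lambda\sum_i|S_i-S'_i|\qquad\text{for all } S,S'.
\]
The \emph{price of continuity} is the infimum of the ratios of continuous rules. We prove that it equals
\[
\min\left\{k,\ \frac{m}{m-\lceil n/k\rceil+1}\right\}
\]
for all $n\le km$ (Theorem~\ref{thm:price}). In particular, if $n>k\ge2$, then no approximation scheme is continuous, however many bins there are. The obstacle is not computational. For example, let $k\ge2$ divide $m$ and let $n=(k-1)m+1$. Then every input has a perfectly balanced packing that is easy to find, and yet the price of continuity is $k$.

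Continuity alone does not say how much data moves. For fixed $k$ we show that the answer changes sharply at ratio $k+1$. Every fixed ratio above $k+1$ is achieved, for all $n$ and $m$, with $\Lambda=O(\log^2(2m))$. Every fixed ratio strictly between $k$ and $k+1$ is achieved with $\Lambda$ polynomial in $m$, and for infinitely many pairs $(n,m)$ it requires $\Lambda\ge m^{\Omega(1)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lipschitz}). We do not determine the exponent of this polynomial, or whether the logarithmic factors are necessary.

\paragraph{Literature review.}
The model is due to Chung, Graham, Mao and Varghese \cite{chung}, who minimized the number of bins for $k=2$. Larger values of $k$ were treated in \cite{evs}. Epstein, Levin and van Stee \cite{elvs} gave a PTAS for \dsbp{} with constant $k$, and Jansen, Lassota and Maack \cite{jlm} gave a PTAS in the language of class constrained scheduling. Our starting point is the EPTAS of Jaykrishnan and Levin \cite{jl}, in which $k$ is part of the input. These works pack each size vector separately. We know of no earlier bounds for continuous rules.

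\paragraph{Related problems.}
Kumabe and Yoshida \cite{ky} began a systematic study of Lipschitz continuous algorithms for graph problems, and our definition is the analogue of their weighted one. Their outputs are discrete, so randomization is unavoidable in their setting. Bounded migration \cite{sss} is another way to limit movement, and it was studied for unsplittable jobs with a cardinality constraint in \cite{online}. There the solution may depend on the history. Randomized history-independent load balancing is studied in \cite{bkss}.

The work closest to our upper bounds is that of Berger, Kuszmaul, Polak, Tidor and Wein \cite{berger}. They assign $w$ workers to $w$ tasks from a universe of size $t$, without memory, so that changing one task reassigns $O(\log w\log(wt))$ workers. We use their algorithm to hand out ports. Interpolating linearly between its outputs would give one port to several items, so the main new step is an interpolation that keeps ports exclusive. Our lower bounds are fixed point arguments in the tradition of Knaster, Kuratowski and Mazurkiewicz \cite{kkm}.

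\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$, $x^+=\max\{x,0\}$ and $W=\sum_iS_i$. The norm $\|\cdot\|$ is the sum of the absolute values of all entries, and $\mathbf e_i$ is the $i$th unit vector. Throughout, $0<\eps\le1/10$ and
\[
s=km-n,\qquad p=m-\lceil n/k\rceil+1=\lfloor s/k\rfloor+1 .
\]
Thus $s$ is the number of \emph{spare ports}. For $x\ge0$, let $\nu(x)$ be the number of positive integers smaller than $x$. Rules need only be defined on positive vectors, but items of size zero appear in our proofs as limits. As in \cite{jl}, such an item occupies a port.

\paragraph{Paper outline.}
Section~\ref{sec:tools} collects the basic tools. Section~\ref{sec:lower} bounds the price of continuity from below. In Section~\ref{sec:ports} we allocate the spare ports in a Lipschitz manner, and in Section~\ref{sec:rules} we turn this allocation into packing rules. Section~\ref{sec:lipschitz} proves the polynomial lower bound for ratios below $k+1$.

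\section{Basic tools}\label{sec:tools}

\subsection{Bounding the optimal bin size}

We can adapt a packing to new sizes without reallocating ports. Hence $|\opt(S)-\opt(S')|\le\|S-S'\|$ for all $S,S'\in\R_+^n$, and $\opt$ is continuous.

The number of \emph{splits} of a packing is the number of parts minus the number of packed items. If the items of positive size are packed with at most $s$ splits, then enough ports remain for the items of size zero.

For positive $S$, let $\theta(S)$ be the $(s+1)$st largest of the quotients $S_i/h$, where $i\in[n]$ and $h=1,2,\ldots$. This is the divisor in the apportionment method of Adams \cite{by}.

\begin{lemma}\label{lem:theta}
For positive $S$ and $T>0$, we have $\sum_i\nu(S_i/T)\le s$ if and only if $T\ge\theta(S)$. Moreover, $\theta(S)\le\opt(S)$, $\theta(S)\le W/(s+1)$, and $|\theta(S)-\theta(S')|\le\|S-S'\|$.
\end{lemma}
\begin{proof}
The sum counts the quotients larger than $T$, which gives the equivalence. A packing of cost $T$ gives item $i$ at least $\nu(S_i/T)+1$ ports, so the sum is at most $s$ for $T=\opt(S)$. For $T=W/(s+1)$ it is smaller than $s+1$, because $\nu(x)<x$ for $x>0$. Finally, no quotient changes by more than $\|S-S'\|$.
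\end{proof}

The next lemma is the known sliding window argument \cite{st,golubchik}. For $k=2$ it underlies the alias method of Walker \cite{walker}.

\begin{lemma}\label{lem:window}
Let $k\ge2$ and let $b$ be a positive integer. Any collection of at most $(k-1)b+1$ items of total size $b$ can be packed into $b$ bins of size $1$, with at most $k$ parts per bin and at most $b-1$ splits.
\end{lemma}
\begin{proof}
Add dummy items of size zero until there are exactly $(k-1)b+1$ items. The case $b=1$ is trivial. For $b>1$, sort the items in non-decreasing order. The first $k-1$ have total size less than $1$, and the last $k$ have total size at least $1$. Take the first window of $k$ consecutive items of total size at least $1$. Its first $k-1$ items have total size less than $1$. Fill a bin with them and with a part of the $k$th item, and keep the rest of that item as a new item, possibly of size zero. There remain $(k-1)(b-1)+1$ items of total size $b-1$, and we use induction.
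\end{proof}

\subsection{A fixed point lemma}

For $M>0$, let $\Delta_M=\{y\in\R_+^n:\sum_iy_i=M\}$.

\begin{lemma}\label{lem:fixed}
Let $C$ be a nonempty compact convex subset of a Euclidean space, and let $g:\Delta_M\times C\to\R^n$ and $f:\Delta_M\times C\to C$ be continuous. There is a pair $(y,S)$ such that $f(y,S)=S$, and such that $g_i(y,S)=\min_lg_l(y,S)$ whenever $y_i>0$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the Euclidean projection onto $\Delta_M$. By Brouwer's theorem, the map $(y,S)\mapsto(\Pi(y-g(y,S)),f(y,S))$ has a fixed point. At this point $\langle g(y,S),y'-y\rangle\ge0$ for all $y'\in\Delta_M$. So $y$ is supported on the smallest coordinates of $g(y,S)$.
\end{proof}

\section{Lower bound for continuous rules}\label{sec:lower}

The first $m-p$ bins have fewer than $n$ ports in total. We will see that this forces a continuous rule to leave all of them almost empty on some input. To obtain the exact ratio, we also need this input to have a good optimal packing. The next lemma provides a sparse test for that. In this section $k\ge2$, and we put
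\[
K=kp,\qquad M=\min\{m,K\},\qquad d=(M-1-s)^+ .
\]
Since $s+1\le K\le s+k$, we have
\begin{equation}\label{eq:budget}
d\le K-1-s\le k-1,\qquad d+k(m-p)=d+n+s-K\le n-1 .
\end{equation}

\begin{lemma}\label{lem:test}
There is a continuous map $g:\Delta_M\to\R_+^n$ with the following properties.
\begin{enumerate}
\item The vector $g(y)$ has at most $d$ positive coordinates, and $g_i(y)=0$ whenever $y_i=0$.
\item If $g(y)=0$ and $y$ has at most $K$ positive coordinates, then $\opt(y)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $d=0$, that is, $M\le s+1$. Let $g=0$, and let $y$ have at most $K$ positive coordinates. If $M=m$, then $n=km-s\le(k-1)M+1$. If $M=K$, then $K\le(k-1)M+1$. In both cases Lemma~\ref{lem:window} packs the positive items into $M$ bins of size $1$ with at most $M-1\le s$ splits.

Now let $d\ge1$, so that $M-1=s+d$. Fix integers $b_1,\ldots,b_d\ge1+\lfloor s/d\rfloor$ with sum $M-1$. Divide $[0,M]$ into consecutive \emph{blocks} of lengths $b_1+1,b_2,\ldots,b_d$, and let $a_1,\ldots,a_{d-1}$ be the division points. Represent item $i$ by the interval $[P_{i-1},P_i]$, where $P_i=y_1+\cdots+y_i$. For $t\in[d-1]$ define
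\[
g^t_i(y)=\big(\min\{a_t-P_{i-1},\,P_i-a_t\}\big)^+ .
\]
This is continuous, and it is positive only if $a_t$ is interior to the interval of item $i$.

To define one more vector $g^d$, let $y'_i$ be the length of the intersection of the interval of item $i$ with the first block. Write $y'(A)=\sum_{i\in A}y'_i$ for $A\subseteq[n]$, and put
\[
\gamma(y)=\min_{|A|\le k}|y'(A)-1|,\qquad \mathcal A(y)=\{A:|A|\le k,\ y'(A)>1\}.
\]
If $\gamma(y)=0$ or $\mathcal A(y)$ is empty, let $g^d(y)=0$. Otherwise choose an inclusion-minimal set $A\in\mathcal A(y)$ and an item $i\in A$, in a way that depends only on the family $\mathcal A(y)$, and let $g^d(y)=\gamma(y)\mathbf e_i$. Minimality gives $y_i\ge y'_i>0$. The family $\mathcal A(y)$ is locally constant where $\gamma>0$, and $\|g^d\|\le\gamma$ everywhere. So $g^d$ is continuous, and $g=g^1+\cdots+g^d$ has the first property.

Suppose that $g(y)=0$ and that $y$ has at most $K$ positive coordinates. Then every positive item lies in a single block. Each block contains a positive item, so each contains at most $K-(d-1)$ of them. By \eqref{eq:budget},
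\[
(k-1)b_t+1\ge k+d\lfloor s/d\rfloor\ge k+s-(d-1)\ge K-(d-1).
\]
Hence block $t$ has at most $(k-1)b_t+1$ positive items. In particular, the first block has total size $b_1+1\ge2$ and fewer than $k(b_1+1)$ positive items. Its $k$ largest items (all of them, if there are fewer) therefore have total size more than $1$. So $\mathcal A(y)$ is nonempty, and $g^d(y)=0$ implies $\gamma(y)=0$.

Thus some set of at most $k$ items of the first block has total size exactly $1$. Give this set its own bin. Apply Lemma~\ref{lem:window} to the rest of the first block and to each other block. In total we use $M\le m$ bins of size $1$ and at most $\sum_t(b_t-1)=s$ splits.
\end{proof}

\begin{theorem}\label{thm:lower}
For $k\ge2$, every continuous rule has ratio at least $\min\{k,m/p\}$.
\end{theorem}
\begin{proof}
Let $X$ be a continuous rule with ratio $\rho$, and take $g$ from Lemma~\ref{lem:test}. For $\eta>0$ and $y\in\Delta_M$, define
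\[
G_i(y)=g_i(y)+\sum_{j=1}^{m-p}\big(X_{ij}(y+\eta\mathbf 1)-\eta\big)^+ ,
\]
where $\mathbf 1$ is the all-ones vector. If $y_i=0$, then $G_i(y)=0$. By \eqref{eq:budget}, $G(y)$ has at most $n-1$ positive coordinates, so its smallest coordinate is $0$. Lemma~\ref{lem:fixed}, with $C$ a single point, now gives a vector $y^\eta$ with $G(y^\eta)=0$.

Let $\eta\to0$ along a sequence for which $y^\eta$ converges to some $y$ and $X(y^\eta+\eta\mathbf 1)$ converges to some $X^*$. The matrix $X^*$ has row sums $y$ and at most $k$ positive entries per column, and its first $m-p$ columns are zero. So $y$ has at most $K$ positive coordinates. Since also $g(y)=0$, we get $\opt(y)\le1$. By the continuity of $\opt$, every column sum of $X^*$ is at most $\rho$. The last $p$ columns have total sum $M$, and hence $\rho\ge M/p=\min\{k,m/p\}$.
\end{proof}

\section{Allocating the spare ports}\label{sec:ports}

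Our rules keep one unit of each item in a fixed port, and each further unit asks for another port. We first allocate ports to a discrete set of such requests, and then make the allocation continuous.

\subsection{Plans}

Let $U$ be a finite ordered set of \emph{requests} and let $V$ be a finite ordered set of \emph{seats}. A \emph{plan} of length $L\ge1$ is a sequence of $L$ partitions of $U\cup V$ into \emph{buckets}. To run it on $A\subseteq U$, start with the requests of $A$ waiting and all seats free. In round $t$, every bucket of the $t$th partition that has both a waiting request and a free seat matches its first waiting request to its first free seat. The plan \emph{serves} $A$ if no request is waiting at the end.

This is the multi-round algorithm of \cite{berger}, and the next lemma follows their analysis. We include a proof because we need the monotonicity statement in this form.

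\begin{lemma}\label{lem:plan}
\begin{enumerate}
\item Let $A\subseteq A'$. After any round of a plan, a request that is waiting in the run on $A$ is also waiting in the run on $A'$, and a seat that is taken in the run on $A$ is also taken in the run on $A'$.
\item For any $A,A'$ and any round, the sets of pairs matched in that round by the two runs have a symmetric difference of size at most $2|A\triangle A'|$.
\item If $|U|,|V|\le N$ and $N\ge2$, then some plan of length $O(\log^2N)$ serves every $A$ with $|A|\le|V|$. A polynomial time random construction gives such a plan with probability at least $2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first two claims it suffices to treat the case where $A'$ is $A$ with one more request. We show by induction that after each round the two runs have the same state, except that the second has either one more waiting request or one fewer free seat. Then only the bucket of this exceptional element can act differently in the next round, and both claims follow.

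Suppose that the exceptional element is a request. If its bucket has no free seat, it remains exceptional. If the bucket has a free seat and another waiting request, then both runs take the same seat, and the second run again has one more waiting request. Otherwise only the second run makes a match there, and it is left with one fewer free seat. The case of an exceptional seat is symmetric.

For the third claim, use one phase for each $a=2^{\lfloor\log_2N\rfloor},\ldots,4,2,1$, in this order. The phase has $R=\lceil64\ln N\rceil$ rounds. In each of them, every element is placed independently and uniformly into one of $a$ buckets.

Fix $a$ requests and $a$ seats. Let $H$ be the number of buckets, over all rounds of the phase, that contain both one of these requests and one of these seats. Then $\mathbb E H=aR(1-(1-1/a)^a)^2\ge aR/3$. Also, $H$ depends on $2aR$ independent choices, each of which affects it by at most $1$. Since $R\ge12$, the bounded differences inequality \cite{mcdiarmid} gives
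\[
\Pr[H<a]\le\Pr[H\le\mathbb EH-aR/4]\le\exp\left(-\frac{2(aR/4)^2}{2aR}\right)\le N^{-4a}.
\]
There are at most $N^{2a}$ ways to fix the requests and seats. So with probability at least $1-\sum_{a\ge1}N^{-2a}\ge2/3$, we have $H\ge a$ for all of them in all phases.

In this event, a phase that starts with fewer than $2a$ waiting requests ends with fewer than $a$. Otherwise $a$ requests survive the phase, and so do $a$ seats, because $|A|\le|V|$. Each bucket counted by the corresponding $H$ made a match, so at least $2a$ requests were waiting at the start, a contradiction. Hence no request survives the last phase.
\end{proof}

\subsection{Smoothing a plan}

From now on $U=[n]\times[s+1]$, and $(i,h)$ is called a request of item $i$. For $z\in\R_+^n$ and $0\le\tau\le\eps$, let
\[
A_\tau(z)=\{(i,h)\in U:h<z_i+\tau\},\qquad \hat z_i=(z_i-1+\eps)^+ .
\]
The requests in $A_0(z)$ need a seat, and the other requests in $A_\eps(z)$ are close to needing one. We average over $\tau$, as in the Lov\'asz extension of a set function. To keep seats exclusive, we give each round its own range of $\tau$ and take a majority vote within that range.

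\begin{lemma}\label{lem:smooth}
For every plan of length $L$ there is a map $F:\R_+^n\to\R_+^{[n]\times V}$ with $F(0)=0$ and the following properties.
\begin{enumerate}
\item Each column of $F(z)$ has at most one positive entry, and this entry is at most $1$. If $F_{iv}(z)>0$, then $v$ shares a bucket with a request of item $i$ in some round.
\item If the plan serves $A_\eps(z)$ and $z_i\le s+2$, then row $i$ of $F(z)$ sums to $(z_i-1)^+$.
\item For all $z,z'$ we have $\|F(z)-F(z')\|\le(13L/\eps)\,\|\hat z-\hat z'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_t=[(t-1)\eps/L,\,t\eps/L]$ for $t\in[L]$. Let $\lambda_{cvt}$ be the fraction of the values $\tau\in I_t$ for which the run on $A_\tau(z)$ matches request $c$ to seat $v$ \emph{in round $t$}. For $c=(i,h)$ define
\[
\lambda_{ct}=\sum_v\lambda_{cvt},\qquad
w_{cv}=\sum_t(2\lambda_{ct}-1)^+\lambda_{cvt},\qquad
\mu_c=\min\{1,(z_i-h)^+\},
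\]
and let
\[
F_{iv}(z)=\sum_{c\in\{i\}\times[s+1]}\mu_c\,\frac{w_{cv}}{\max\{1,\sum_{v'}w_{cv'}\}} .
\]

For the first property, it suffices to show that $w_{cv}>0$ and $w_{c'v}>0$ imply $c=c'$. Let $t$ and $t'$ index positive terms in these two sums, say with $t\le t'$. If $t<t'$, then there are $\tau\le\tau'$ such that $v$ is taken in round $t$ of the run on $A_\tau(z)$, but only in round $t'$ of the run on $A_{\tau'}(z)$. This contradicts Lemma~\ref{lem:plan}(1). So $t=t'$. Both requests lie in the bucket of $v$ in round $t$, and each is matched in that round for more than half of $I_t$. A bucket makes at most one match, so $c=c'$.

For the second property, let $\mu_c>0$, so that $c\in A_0(z)$. By Lemma~\ref{lem:plan}(1), for every $\tau\in[0,\eps]$ the run on $A_\tau(z)$ matches $c$ in some round $r(\tau)\in[L]$, and $r$ is non-decreasing. Let $t\in[L]$ be the smallest index with $r(t\eps/L)\le t$. It exists because $t=L$ qualifies. Then $r((t-1)\eps/L)\ge t$, trivially if $t=1$ and by minimality otherwise. So $r$ equals $t$ on all of $I_t$. It follows that $\lambda_{ct}=1$ and $\sum_vw_{cv}\ge1$. Hence row $i$ sums to $\sum_h\mu_{(i,h)}=(z_i-1)^+$.

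For the third property, note that replacing $z_i$ by $\max\{z_i,1-\eps\}$ does not change $F$. So it suffices to prove the bound with $\|z-z'\|$ on the right. We use primes for the quantities defined by $z'$. The intervals $[h-\eps,h]$ are disjoint, and therefore
\[
\int_0^\eps|A_\tau(z)\triangle A_\tau(z')|\,d\tau\le\|z-z'\| .
\]
Lemma~\ref{lem:plan}(2) then gives $\sum_{c,v,t}|\lambda_{cvt}-\lambda'_{cvt}|\le(2L/\eps)\|z-z'\|$. The map $x\mapsto(2\|x\|-1)^+x$ is $3$-Lipschitz on the unit ball, and the map $x\mapsto x/\max\{1,\|x\|\}$ is $2$-Lipschitz. Finally, $\|\mu-\mu'\|\le\|z-z'\|$. Together these give $\|F(z)-F(z')\|\le(1+12L/\eps)\|z-z'\|$.
\end{proof}

\section{Converting the allocation into a packing rule}\label{sec:rules}

Give each item a fixed \emph{home port}. The other $s$ ports are spare. Suppose that we have a plan of length $L$, each of whose seats is located in some bin, and a \emph{unit} $u=u(S)>0$. Put $z=S/u$. We place the amount $\min\{S_i,u\}$ of item $i$ in its home port, and the amount $uF_{iv}(z)$ in the bin of each seat $v$. Call the resulting matrix $X(S)$. If the hypotheses of Lemma~\ref{lem:smooth}(2) hold for all items, then every item is packed completely.

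Since $u$ depends on $S$, a change in one size can affect all items. To measure this effect, let $\sigma(S)$ be the sum of those $z_i$ that exceed $1-\eps$.

\begin{lemma}\label{lem:unit}
If $u=u(S)\le u'=u(S')$, then
\[
\|X(S)-X(S')\|\le\frac{27L}{\eps}\Big(\|S-S'\|+(u'-u)\,\sigma(S)\Big).
\]
\end{lemma}
\begin{proof}
At most $\sigma(S)$ items have $S_i>u$, so the home parts change by at most $\|S-S'\|+(u'-u)\sigma(S)$ in total. The other parts change by at most
\[
(u'-u)\|F(S/u)\|+u'\|F(S/u)-F(S/u')\|+u'\|F(S/u')-F(S'/u')\| .
\]
By Lemma~\ref{lem:smooth}(3), each of the first two terms is at most $(13L/\eps)(u'-u)\sigma(S)$, and the third is at most $(13L/\eps)\|S-S'\|$.
\end{proof}

We will use two immediate properties of $\nu$:
\begin{align}
\nu((1-\beta)x+\beta)&\le\nu(x)&&\text{for }x\ge0\text{ and }0\le\beta\le1,\label{eq:shrink}\\
x&\le2\nu(x+\eps)&&\text{for }x>1-\eps.\label{eq:active}
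\end{align}

\begin{theorem}\label{thm:upper}
For all $n\le km$ and $0<\eps\le1/10$ there are rules with the following guarantees, where the hidden constants are absolute.
\begin{enumerate}
\item Ratio $(1+3\eps)k$ and Lipschitz constant $O(\eps^{-1}(s+1)\log^2(2km))$.
\item Ratio $(1+3\eps)m/p$ and Lipschitz constant $O(\eps^{-1}\log^2(2km))$.
\item Ratio $(1+3\eps)(k+1)$ and Lipschitz constant $O(\eps^{-2}k\log^2(2km))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the spare ports as seats. Lemma~\ref{lem:plan}(3) gives a plan of length $O(\log^2(2km))$ that serves every set of at most $s$ requests. Note that $1/(1-2\eps)\le1+3\eps$.

\emph{The first rule.}
Let $u=\theta(S)/(1-\eps)$. By \eqref{eq:shrink} and Lemma~\ref{lem:theta}, we have $\sum_i\nu(z_i+\eps)\le s$. So Lemma~\ref{lem:smooth}(2) applies to all items. Every port holds a single item, in an amount of at most $u$. The packing is therefore feasible, and its cost is at most $ku\le k\,\opt(S)/(1-\eps)$. By \eqref{eq:active} we have $\sigma(S)\le2s$. Also $|u(S)-u(S')|\le2\|S-S'\|$, and Lemma~\ref{lem:unit} gives the Lipschitz bound.

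\emph{The second rule.}
First let $k=1$, so that $p=s+1$. Let $u=W/((1-\eps)p)$. By Lemma~\ref{lem:theta}, $u\ge\theta(S)/(1-\eps)$. As above, the packing is feasible, its cost is at most $u$, and $\sigma(S)\le2s$. This time $|u(S)-u(S')|\le2\|S-S'\|/p$, so the Lipschitz constant is $O(L/\eps)$.

For general $k$, divide the items into $\lceil n/k\rceil$ fixed groups of at most $k$ items. Apply the rule just described to the group totals, with $m$ bins of one port each. The value of $p$ is unchanged. Then divide each part of a group among its items in proportion to their sizes. For positive vectors $x,x'$ we have
\[
\|x\|\cdot\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le2\|x-x'\| ,
\]
so this step adds at most $2$ to the Lipschitz constant. The ratio follows from $\opt(S)\ge W/m$.

\emph{The third rule.}
Add one \emph{virtual seat} to each bin, and insert a new first round into the plan. In this round each bin has a bucket, which consists of its virtual seat and the requests of the items whose home is in that bin. The spare ports form a separate bucket. In all later rounds the virtual seats form a separate bucket. By Lemma~\ref{lem:smooth}(1), a virtual seat is used only by an item whose home port is in the same bin. So the cardinality constraint still holds, and each bin has size at most $(k+1)u$.

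The virtual seats let us choose a unit that is less sensitive to $S$. Put $\delta=1/(3k)$ and
\[
\psi(x)=\frac{1-\delta}{\eps}\int_\eps^{2\eps}\nu(x+\tau)\,d\tau+\delta\,(x+2\eps-1)^+ .
\]
This function is continuous and piecewise linear. It vanishes on $[0,1-2\eps]$, and beyond that its slope lies between $\delta$ and $1/\eps$. From $\nu(x)-1\le(x-1)^+\le\nu(x)$ we get
\begin{equation}\label{eq:psi}
\nu(x+\eps)-\delta\le\psi(x)\le\nu(x+2\eps).
\end{equation}
Let $u=u(S)$ be the unique solution of
\[
\sum_i\psi(S_i/u)=s+\tfrac12 .
\]
By \eqref{eq:shrink}, \eqref{eq:psi} and Lemma~\ref{lem:theta}, the left side is at most $s$ when $u$ is replaced by $\theta(S)/(1-2\eps)$. Hence $u\le\opt(S)/(1-2\eps)$, which gives the bound on the cost.

We check that all items are packed. By \eqref{eq:psi}, $\nu(z_i+\eps)\le s$, so $z_i\le s+1$ for every $i$. Let $H_j$ be the set of items whose home is in bin $j$. Since $|H_j|\delta\le1$, the number of requests of $A_\eps(z)$ that are waiting after the first round is
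\[
\sum_j\Big(\sum_{i\in H_j}\nu(z_i+\eps)-1\Big)^+\le\sum_j\sum_{i\in H_j}\psi(z_i)=s+\tfrac12 .
\]
This number is an integer, so it is at most $s$, and the remaining rounds serve these requests.

It remains to bound the Lipschitz constant. Let $u=u(S)\le u'=u(S')$ and $\beta=u/u'$. We claim that
\[
\psi(z_i)-\psi(\beta z_i)\ge\delta(1-\beta)z_i\qquad\text{whenever }z_i>1-\eps .
\]
If $\beta z_i\ge1-2\eps$, this follows from the bound on the slope. Otherwise $\psi(\beta z_i)=0$, and \eqref{eq:active} gives $\psi(z_i)\ge(1-\delta)\nu(z_i+\eps)\ge z_i/3\ge\delta z_i$. Summing over the items, and using that $\psi$ is non-decreasing, we obtain
\begin{align*}
\delta(1-\beta)\sigma(S)&\le\sum_i\psi(S_i/u)-\sum_i\psi(S_i/u')\\
&=\sum_i\psi(S'_i/u')-\sum_i\psi(S_i/u')\le\frac{\|S-S'\|}{\eps u'} .
\end{align*}
Thus $(u'-u)\sigma(S)\le(3k/\eps)\|S-S'\|$, and Lemma~\ref{lem:unit} completes the proof.
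\end{proof}

Randomness is used only once, to choose the plan, and a successful plan works for all inputs. Given the plan, the three rules can be evaluated on rational data in time polynomial in $k$, $m$ and the encoding length of $S$ and $\eps$. Indeed, $A_\tau(z)$ takes at most $n+1$ values as $\tau$ varies, and the equation that defines the unit of the third rule is piecewise linear in $1/u$.

\begin{theorem}\label{thm:price}
For all positive integers $n,m,k$ with $n\le km$, the price of continuity of \dsbp{} is
\[
\min\left\{k,\ \frac{m}{m-\lceil n/k\rceil+1}\right\}.
\]
\end{theorem}
\begin{proof}
The lower bound is trivial for $k=1$, and it is Theorem~\ref{thm:lower} for $k\ge2$. For the upper bound, let $\eps\to0$ in the first two parts of Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bound on the Lipschitz constant}\label{sec:lipschitz}

We now show that $k+1$ cannot be replaced by a smaller constant in Theorem~\ref{thm:upper}(3). The adversary enlarges items that the rule has not split, and gives the other items in their bins at least half of that size. A fixed point makes these choices consistent with the response of the rule.

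A $\Lambda$-Lipschitz rule $X$ with ratio $\rho$ extends uniquely to a $\Lambda$-Lipschitz map on $\R_+^n$, which we also denote by $X$. Since $\opt$ is continuous, the column sums of $X(S)$ are at most $\rho\cdot\opt(S)$ for all $S\in\R_+^n$.

\begin{lemma}\label{lem:hard}
Let $m>2s$ and let $X$ be a Lipschitz rule. There are a nonzero vector $S\in\R_+^n$ and disjoint sets $B_1,\ldots,B_t$ of $k$ items each, with $\alpha_j:=\max_{i\in B_j}S_i>0$, such that the following hold.
\begin{enumerate}
\item In $X(S)$, each set $B_j$ is packed entirely into one bin, and these bins are distinct.
\item We have $S_i\ge\alpha_j/2$ for $i\in B_j$, and $S_i=0$ for $i\notin B_1\cup\cdots\cup B_t$.
\item Call an item $i\in B_j$ \emph{tall} if $S_i>\alpha_j/2$. There are at most $s+1$ tall items in total. In particular, $t\le s+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For positive $S$, let $Y_{ij}(S)=X_{ij}(S)/S_i$. This matrix belongs to the set $\mathcal Y$ of non-negative matrices with row sums $1$ and at most $k$ positive entries per column. The set $\mathcal Y$ is a finite union of polytopes of dimension at most $km-n=s$.

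Call a bin \emph{pure} in $Y\in\mathcal Y$ if it holds $k$ whole items. Suppose that item $i$ has $a_i$ parts and that $a_0$ ports are unused. Then $a_0+\sum_{i\in[n]}(a_i-1)=s$. A bin that is not pure has an unused port or a part of a split item. Since $a_i\le2(a_i-1)$ for a split item, at most $2s$ bins are not pure. So a pure bin always exists. Define
\[
\phi_i(Y)=k-\sum_jY_{ij}^2\sum_lY_{lj}.
\]
Every column sum of $Y$ is at most $k$. Thus $\phi_i(Y)\ge0$, with equality exactly when item $i$ lies in a pure bin. In particular, $\min_i\phi_i(Y)=0$.

Call $\xi\in\R_+^n$ \emph{generic} if there is no $Y\in\mathcal Y$ for which $s+2$ of the numbers $\phi_i(Y)+\xi_i$ are equal. For a fixed set $I$ of $s+2$ items, the polynomial map $(Y,x)\mapsto(x-\phi_i(Y))_{i\in I}$ sends $\mathcal Y\times\R$, which has dimension at most $s+1$, to a null set in $\R^{s+2}$. Therefore almost every $\xi$ is generic.

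Fix $\eta>0$ and a generic $\xi$. Apply Lemma~\ref{lem:fixed} on $\Delta_1\times[\eta,1+\eta]^n$ with
\[
g_i(y,S)=\phi_i(Y(S))+\xi_i,\qquad
f_l(y,S)=\eta+\max\Big\{y_l,\ \tfrac12\max_i\Big(y_i\sum_jY_{ij}(S)Y_{lj}(S)\Big)\Big\}.
\]
We obtain a pair with $S=f(y,S)$. By genericity, $y$ has at most $s+1$ positive coordinates. Each of them satisfies $\phi_i(Y(S))\le\|\xi\|$. Let $\xi\to0$ through generic vectors and pass to a limit point, again denoted by $(y,S)$. Then $S=f(y,S)$, at most $s+1$ items have $y_i>0$, and each such item lies in a pure bin of $Y(S)$.

Let $B_1,\ldots,B_t$ be the contents of the bins that hold these items. The equation $S=f(y,S)$ says that
\[
S_l=\eta+\max\Big\{y_l,\ \tfrac12\max_{i\in B_j}y_i\Big\}\quad\text{for }l\in B_j,
\]
and that $S_l=\eta$ for all other items. Finally, let $\eta\to0$ along a sequence on which $y$ converges and the sets $B_j$ and their bins do not change. Discard the sets whose sizes all tend to zero. The limit of $S$ is nonzero because $y\in\Delta_1$, and it has the first two properties. Every tall item is in the support of the limit of $y$, which gives the third.
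\end{proof}

Deleting a few of the largest sets $B_j$ leaves at most $s$ tall items, so an optimal packing can split all of them. A rule with ratio below $k+1$ must then unload many bins at once.

\begin{theorem}\label{thm:lipschitz}
Let $k,s\ge1$, $m=(k+1)(s+1)$ and $n=km-s$. Every $\Lambda$-Lipschitz rule with ratio $(1-\eps)(k+1)$ satisfies
\[
\Lambda\ge\frac{\eps}{64k}\left(\frac{s}{4k}\right)^{1/\ell},\qquad\text{where }\ell=\left\lceil\frac{2\ln(8k)}{\eps}\right\rceil .
\]
\end{theorem}
\begin{proof}
Take $S$ and $B_1,\ldots,B_t$ from Lemma~\ref{lem:hard}. Order the sets so that $\alpha_1\ge\cdots\ge\alpha_t$, and put $\alpha_j=0$ for $j>t$. We may assume that $\alpha_1=1$, since the rule $S'\mapsto X(\alpha_1S')/\alpha_1$ has the same ratio and Lipschitz constant. The total size of $B_j$ lies between $(k+1)\alpha_j/2$ and $k\alpha_j$.

Suppose that a vector $S'$ has at most $k(s+1)$ positive coordinates. Then, for $T>0$,
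\begin{equation}\label{eq:sparse}
\sum_i\nu(S'_i/T)\le s\quad\Longrightarrow\quad\opt(S')\le T .
\end{equation}
Indeed, at most $s$ splits cut the positive items into at most $k(s+1)+s\le m$ parts of size at most $T$, and each part can have its own bin.

Applying \eqref{eq:sparse} to $S$ with $T=W/s$ gives $(k+1)/2\le(k+1)W/s$, that is, $W\ge s/2$. The sets with $\alpha_j<1/(8k)$ have total size at most $(s+1)/8\le s/4$, and every set has total size at most $k$. Hence
\begin{equation}\label{eq:many}
\alpha_j\ge\frac1{8k}\qquad\text{for all }j\le\frac{s}{4k}.
\end{equation}

Now let $a$ be an index with $\alpha_a\ge1/(8k)$. Obtain $S'$ from $S$ by setting the sizes in $B_1\cup\cdots\cup B_a$ to zero. Then $\|S-S'\|\le ka$. At most $s$ tall items remain, each of size at most $\alpha_a$, and every other size is at most $\alpha_a/2$. By \eqref{eq:sparse}, $\opt(S')\le\alpha_a/2$. So every bin of $X(S')$ has size at most $(1-\eps)(k+1)\alpha_a/2$.

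For every $j$ with $\alpha_j\ge(1-\eps/2)\alpha_a$, the bin of $B_j$ therefore shrinks by at least $\eps(k+1)\alpha_a/4\ge\eps/32$. Since $\|X(S)-X(S')\|\le\Lambda ka$, there are at most $32k\Lambda a/\eps$ such indices $j$. With $D=\lfloor32k\Lambda/\eps\rfloor+1$, we conclude that
\[
\alpha_{Da}<(1-\eps/2)\,\alpha_a .
\]

If $D^\ell\le s/(4k)$, then by \eqref{eq:many} this inequality applies to $a=1,D,\ldots,D^{\ell-1}$. It gives $\alpha_{D^\ell}<(1-\eps/2)^\ell\le1/(8k)$, which contradicts \eqref{eq:many}. So $D>(s/(4k))^{1/\ell}$. Every rule has $\Lambda\ge1$, because its row sums are the item sizes. Thus $D\le64k\Lambda/\eps$, and the claim follows.
\end{proof}

Together with Theorem~\ref{thm:upper}(3), this identifies the second threshold.

\begin{theorem}
Fix $k\ge1$ and $\rho\ge1$. If $\rho>k+1$, then for all $n\le km$ there is a rule for \dsbp{} with ratio $\rho$ and Lipschitz constant $O(\log^2(2m))$. If $\rho<k+1$, then there is a constant $c>0$ such that, for infinitely many pairs $(n,m)$, no rule with ratio $\rho$ is $m^c$-Lipschitz.
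\end{theorem}

\end{document}
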